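# The Limits of Approximating Multisite Trial Design under Heterogeneous Privacy Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Allocating enrollment across privacy-constrained trial sites is a nonconvex problem. Anonymous (2026) proves that exact optimization is NP-hard and gives conic constructions with approximation ratio $O(d)$, where $d$ is the effective covariate dimension. In this paper, we study how far that ratio can be improved. Assuming that Clique has no randomized fixed-parameter algorithm, even one chosen separately for each clique size, no polynomial-time algorithm achieves ratio $o(d/\log d)$. This holds for the design criterion and for the minimax risk, with rank-one sites, equal costs, and equal privacy. We also show that a logarithmic saving is real. In a real-arithmetic model with a convex-programming oracle, a randomized polynomial-time algorithm returns an integer design with criterion ratio $O(d(\log\log d)^{5/2}/\sqrt{\log d})$, for arbitrary ranks, costs, and privacy levels. The attainable improvement is therefore a power of $\log d$. Its exponent lies between $1/2$ and $1$, and we do not determine it.

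## 1 Introduction

A multisite trial must divide its budget among sites before any outcome is seen. Without privacy, information is linear in enrollment and the allocation problem is convex. Under strong participant-level privacy, information is quadratic in enrollment, so splitting the budget is costly.

Anonymous (2026), which we call the source paper, derives a criterion for this setting and compares it with the minimax risk for the target-population average treatment effect. Its algorithms solve a conic relaxation and then apply Carathéodory's theorem. Their ratios are $d+1$ under high privacy and $4d+10$ in general. Its hardness proof gives only an inverse-polynomial gap, which leaves open even an approximation scheme.

Consider an **example** with $d$ specialized hospitals whose covariates are the coordinate vectors, and one general hospital whose covariate is their average. The target equals this average. The high-privacy relaxation gives the same value to using the general hospital and to using all the specialized ones, although the second design has $d$ times the privacy variance. Here the good site is easy to spot. In general, a small combination of good sites may be hidden among many others. This raises our central question:

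> *How much of the factor $d$ can an efficient planner avoid?*

Our **contributions** are as follows. (1) Under the Clique hypothesis of Section 3, at most a factor of order $\log d$ can be saved in polynomial time. (2) With a convex-programming oracle, a factor $(\log d)^{1/2-o(1)}$ can be saved in the criterion on every instance. The main step is a random restriction of the sites, after which approximate Carathéodory needs only $o(d)$ points. (3) Integer recovery loses only an absolute constant, with no condition on the minimum sample size or the cost of the support.

## 2 Related work

**Hardness of sparse optimization.** Exact $\ell_p$ minimization is strongly NP-hard for $0<p<1$ (Ge et al., 2011). Almost-polynomial inapproximability is known for sparse solutions of linear systems (Amaldi & Kann, 1998) and sparse vectors in subspaces (Bhattiprolu et al., 2024). Recent polynomial-factor hardness for codes and lattices uses tables linked by pushforwards (arXiv:2612.12869). A bound on support size does not by itself bound design risk, because coefficients may be tiny and part of the target may be left as bias. Our reduction tolerates both. Using codes to create gaps in parameterized problems is established practice (Karthik & Livni-Navon, 2020), and our local tables resemble the direct products of Guruswami et al. (2023). The passage from expansion to $\ell_1$ preservation in Lemma 3 is due to Berinde et al. (2008).

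**Approximation algorithms.** Berman & Karpinski (2002) save a logarithmic factor for unsatisfied linear equations by sampling equations. Our saving is relative to the dimension, which can be far smaller than the number of sites. We use Maurey's sampling argument (Pisier, 1981) and the optimality condition for D-optimal design (Kiefer & Wolfowitz, 1960). Paying for a rare Gaussian event in order to simplify a covariance is related to stochastic localization (Eldan, 2013) and to the reweighting of Barak et al. (2017). The block-$2/3$ formulation, compression, two-part budget allocation, and point-mass embedding come from the source paper. We know of no earlier $o(d)$ ratio for this design problem.

## 3 Problem setup

**Design criterion.** Site $s$ has covariate second moment $H_s=G_sG_s^\top$, participant cost $c_s>0$, and privacy coefficient $\kappa_s=e^{2\rho_s}-1>0$, where $\rho_s$ is its zCDP level. We identify the span of the ranges of the $H_s$ with $\mathbb R^d$. The remaining inputs are a budget $B$, a target $w\in\mathbb R^d$, and a parameter radius $r$. An allocation $n\ge0$ is feasible if $\sum_sc_sn_s\le B$.

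A *representation* is a pair $(z,b)$ with $\sum_sG_sz_s+b=w$. With $\alpha_s(x)=\min\{x,\kappa_sx^2\}$, the criterion is

$$\psi(n)=w^\top\Big(\sum_s\alpha_s(n_s)H_s+r^{-2}I\Big)^{-1}w=\min_{(z,b)}\Big\{\sum_s\frac{\|z_s\|^2}{\alpha_s(n_s)}+r^2\|b\|^2\Big\},$$

where $z_s=0$ at unused sites. Its minima over feasible integer and real allocations are $\Psi^{\rm int}$ and $\Psi^{\rm cont}$. Unmarked vector norms are Euclidean.

**Statistical model.** In the source paper's Bernoulli model, the conditional effect $x^\top\theta$ satisfies $|x^\top\theta|\le1-\eta$ whenever $\|\theta\|\le r$. This implies $r\|G_s\|_{\rm op}\le1$, which we assume throughout. Let $R_N^\star$ be the minimax mean squared error for $w^\top\theta$ over private protocols at an integer allocation $N$. If whitened covariates have norm at most $L$ and $\rho_s\le\bar\rho$, Theorem 2 of the source paper gives

$$C_-^{-1}\psi(N)\le R_N^\star\le C_+\psi(N),\qquad C_-=\max\Big\{\frac1{\eta(2-\eta)},\pi^2\Big\},\quad C_+=1+4L^2e^{2\bar\rho}.\tag{1}$$

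**Representation cost.** Put $\pi_s=c_s/(B\sqrt{\kappa_s})$ and $\sigma_s=\sqrt{c_s/B}$, and define

$$\operatorname{cost}(z,b)=\Big(\sum_s(\pi_s\|z_s\|)^{2/3}\Big)^{3/2}+\sum_s\sigma_s\|z_s\|+r\|b\|.$$

The three terms measure privacy noise, sampling noise, and bias.

**Lemma 1 (Cost and integer recovery).** *(a) For every feasible real allocation $n$, some representation has cost at most $3\sqrt{\psi(n)}$. (b) From any representation, one can sample in polynomial time an integer allocation $N$ that, with probability at least $1/4$, is feasible and has $\psi(N)\le320\operatorname{cost}(z,b)^2$.*

Appendix A gives the proof.

**Clique hypothesis.** We assume that there is no constant $c$ such that, for every fixed $h$, a bounded-error randomized algorithm decides $h$-Clique on $\nu$ vertices in time $O_h(\nu^c)$. This is the randomized form of $\mathrm{FPT}\ne\mathrm{W}[1]$ in which the algorithm may depend on $h$.

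**Computational model.** The lower bound uses rational inputs and ordinary randomized computation. The upper bound, like the source paper's, uses real arithmetic and a solver oracle. Drawing a Gaussian, and exactly solving an explicit polynomial-size second-order cone or determinant-maximization program, count as polynomial-time steps. We do not track bit precision for these steps.

## 4 Computational lower bound

**Theorem 1 (Gap reduction).** *For each $h\ge3$ there are computable constants $\nu_h$ and $c_h>0$ with the following property. A randomized reduction maps a graph on $\nu\ge\nu_h$ vertices, in time $O_h(1)\,\nu^{O(1)}$, to a number $\Gamma>0$ and a design instance of dimension $d\ge\nu^{1/(2h)}$ such that:*

1. *If the graph has an $h$-clique, then $\Psi^{\rm int}\le\Gamma$.*
2. *Otherwise, with probability at least $1-4/\nu$, $\ \Psi^{\rm cont}\ge c_h\Gamma\,d/\log d$.*

*The instance has point-mass covariates, unit costs, $\kappa_s=1/B$, $r=1/4$, $\eta=3/4$, and $L=1$.*

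Every feasible allocation of these instances lies in the high-privacy regime, and the constants in (1) are absolute.

**Corollary 1 (Limit on improvement).** *Assume the Clique hypothesis. No randomized polynomial-time algorithm finds an integer design with ratio $o(d/\log d)$ for the criterion or for the minimax risk, even on the instances of Theorem 1. No randomized algorithm achieves ratio $O(d/T)$ for all $1\le T\le d^{1/3}$ in time $2^{o(T)}$ times a polynomial.*

The reduction stores a proposed clique in $O_h(1)$ tables. Each table shows at most two vertices and hashes the rest. A false solution could hide inconsistent vertices behind coefficients of opposite signs. We prevent this by making each table independent of the hash functions later applied to its visible vertices. A constant number of hash functions suffices for this step, so the only logarithmic loss comes from one final dimension reduction. Appendix B gives the proofs.

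## 5 Improved design construction

**Theorem 2 (Sublinear approximation).** *In the computational model of Section 3, for every instance and every $1\le T\le d^{1/3}$, a randomized algorithm runs in time $\exp(O(T^2\log^5(2T)))$ times a polynomial. With probability at least $2/3$, it returns a feasible integer allocation with*

$$\psi(N)\le O(d/T)\,\Psi^{\rm cont}.$$

*In particular, polynomial time suffices for ratio $O\big(d(\log\log d)^{5/2}/\sqrt{\log d}\big)$ as $d\to\infty$. The implied constants are absolute.*

By (1), the same ratios multiplied by $C_-C_+$ hold for the minimax risk.

### 5.1 Random restriction

Let $\mathcal A=\bigcup_s\{G_sz:\|z\|\le R_s\}$ for given radii $R_s>0$, and call its elements *atoms*. For $M\succ0$, define

$$\mathcal A_M=\{a\in\mathcal A:a^\top Ma\le1\},\qquad \mathcal C_M=\operatorname{conv}\big(\mathcal A_M\cup T^{-1/2}\mathcal A\big).$$

Write $\|\cdot\|_{\mathcal C}$ for the norm with unit ball $\mathcal C$, and $g$ for a standard Gaussian vector.

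**Proposition 1 (Random restriction).** *There is an absolute constant $T_0$ and a randomized polynomial-time procedure that takes $(\mathcal A,T)$, with $T_0\le T\le d^{1/3}$, and outputs $M\succ0$. For any fixed atoms $a_1,\dots,a_k$ with $kT^2\le d^{2/3}$, with probability at least $\exp(-O(kT^2\log^5T))$,*

$$\frac1k\sum_{l=1}^ka_l^\top Ma_l\le1\qquad\text{and}\qquad\mathbb E\|M^{-1/2}g\|_{\mathcal C_M}\le\frac dT.\tag{2}$$

The procedure sees neither the atoms $a_l$ nor the target. It maintains a convex set of candidates for their second moment. While the second inequality fails, it draws a random cut that shrinks the largest determinant in this set. The cut retains the true second moment with a probability whose logarithm is proportional to the progress made.

### 5.2 Rounding after restriction

**Lemma 2 (Rounding).** *Suppose $1\le T\le d$ and the second inequality in (2) holds. In expected polynomial time, any $x\in\mathcal C_M$ can be written as $\sum_iu_ia_i$ with $a_i\in\mathcal A$, $\|u\|_1\le5$, and $\sum_i|u_i|^{2/3}=O((d/T)^{1/3})$.*

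Carathéodory's theorem alone gives $(d+1)^{1/3}$. Theorem 2 applies the restriction to the few sites that carry large shares of an optimal representation. The remaining sites have small total coefficient mass, so ordinary compression handles them. Appendix C gives the proofs.

## 6 Conclusion

Under the stated hypothesis and computational model, the source paper's linear approximation ratio can be improved by a power of $\log d$ and by no more. The obstruction already appears with identical costs and privacy levels, and it applies to the minimax risk itself.

**Limitations and future work.** The two bounds differ by a factor $(\log d)^{1/2+o(1)}$. The hardness assumption is stronger than $\mathrm P\ne\mathrm{NP}$. The algorithm has large constants and is intended to locate the approximation threshold, not to plan trials of moderate dimension.

## References

E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 1998.

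Anonymous. Experimental design for target-population treatment effect estimation under heterogeneous privacy constraints. Under review at ICLR 2027, 2026.

B. Barak, P. Kothari, and D. Steurer. Quantum entanglement, sum of squares, and the log rank conjecture. *STOC*, 2017.

R. Berinde, A. Gilbert, P. Indyk, H. Karloff, and M. Strauss. Combining geometry and combinatorics: A unified approach to sparse signal recovery. *Allerton*, 2008.

P. Berman and M. Karpinski. Approximating minimum unsatisfiability of linear equations. *SODA*, 2002.

V. Bhattiprolu, V. Guruswami, E. Lee, and X. Ren. Inapproximability of finding sparse vectors in codes, subspaces, and lattices. arXiv:2410.02636, 2024.

R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geometric and Functional Analysis*, 2013.

D. Ge, X. Jiang, and Y. Ye. A note on the complexity of $L_p$ minimization. *Mathematical Programming*, 2011.

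V. Guruswami, X. Ren, and S. Sandeep. Baby PIH: Parameterized inapproximability of Min CSP. arXiv:2310.16344, 2023.

Karthik C. S. and I. Livni-Navon. On hardness of approximation of parameterized set cover and label cover: Threshold graphs from error correcting codes. arXiv:2009.02778, 2020.

J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.

G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.

Resolving the hardness of approximation factor for the Euclidean shortest vector problem and more. arXiv:2612.12869, 2026.

## A Proof of Lemma 1

(a) Take the representation attaining $\psi(n)$. Hölder's inequality gives

$$\sum_s(\pi_s\|z_s\|)^{2/3}=\sum_{s:n_s>0}\Big(\frac{\|z_s\|^2}{\kappa_sn_s^2}\Big)^{1/3}\Big(\frac{c_sn_s}B\Big)^{2/3}\le\psi(n)^{1/3}.$$

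Cauchy–Schwarz gives $\sum_s\sigma_s\|z_s\|\le\sqrt{\psi(n)}$, and the bias term obeys the same bound.

(b) If $z=0$, take $N=0$. Otherwise put $P=\sum_s(\pi_s\|z_s\|)^{2/3}$ and $U=\sum_s\sigma_s\|z_s\|$, and set

$$\frac{c_sn_s}{B}=\frac{(\pi_s\|z_s\|)^{2/3}}{4P}+\frac{\sigma_s\|z_s\|}{4U}.$$

This spends $B/2$, and $V=\sum_s\|z_s\|^2/\alpha_s(n_s)\le16P^3+4U^2$.

If $n_s\ge1$, take $N_s=\lfloor n_s\rfloor$. This multiplies the site's term by at most four. If $0<n_s<1$, independently draw $N_s\sim\mathrm{Bernoulli}(n_s)$, replace $z_s$ by $N_sz_s/n_s$, and absorb the change into $b$. The site's term does not increase in expectation, because $\alpha_s(n_s)\le n_s\alpha_s(1)$.

The changes to $b$ are independent and centered. Since $r\|G_s\|_{\rm op}\le1$, they increase the expected bias term by at most $\sum_s\|z_s\|^2/n_s\le V$. Thus $\mathbb E\psi(N)\le5V+r^2\|b\|^2\le80\operatorname{cost}(z,b)^2$. Apply Markov's inequality to the criterion and to the expenditure. ∎

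## B Proofs of the hardness results

### B.1 Hashing sparse vectors

The *pushforward* $\phi x$ of a vector under a map $\phi$ sums its entries over each fiber. The *collision mass* $\tau$ is the $\ell_1$ mass that remains after removing one largest-magnitude entry from each fiber. Then

$$\|x\|_1-2\tau\le\|\phi x\|_1\le\|x\|_1.\tag{3}$$

**Lemma 3.** *Let $\phi_1,\dots,\phi_t:[\nu]\to[q]$ be independent uniformly random maps, with $\nu\ge2$, $\ell\le q$, and $2^t(\ell/q)^{\varepsilon t}\le\nu^{-2}$. With probability at least $1-2/\nu$, every $\ell$-sparse $x$ admits sets $E_1,\dots,E_t$ such that $\phi_j$ is injective on $\operatorname{supp}(x)\setminus E_j$ and $t^{-1}\sum_j\|x_{E_j}\|_1\le\varepsilon\|x\|_1$.*

*Proof.* Fix a set of $i\le\ell$ coordinates and expose its $ti$ hash values. Each repeats an earlier value of the same map with conditional probability at most $\ell/q$. The probability of at least $\varepsilon ti$ repeats is at most $2^{ti}(\ell/q)^{\varepsilon ti}\le\nu^{-2i}$. A union bound excludes this for all such sets, except with probability $2/\nu$. The number of repeats does not depend on the order of exposure.

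Order the support of $x$ by decreasing magnitude. Let $E_j$ contain the coordinates that repeat an earlier value of $\phi_j$. Every prefix of length $i$ has at most $\varepsilon ti$ repeats, and summation by parts gives the claim. ∎

### B.2 A linear system with robust soundness

Let the graph be simple, with vertex set $[\nu]$. Set

$$\varepsilon=\frac1{16h^2},\qquad t=96h^3,\qquad q=\lceil\nu^{1/h}\rceil,\qquad\ell=\lfloor\sqrt q\rfloor.$$

Then $(\ell/q)^{\varepsilon t}\le\nu^{-3}$, so Lemma 3 applies for $\nu\ge\nu_h=2^t$.

For each $\mathbf j\in\{0,\dots,t\}^h$ with at most two zeros, create a table $x_{\mathbf j}$ of real variables indexed by $h$-tuples. Coordinate $i$ ranges over $[\nu]$ if $j_i=0$ and over $[q]$ otherwise. When there are two zeros, retain only tuples whose two vertices are adjacent. Impose two kinds of equations.

- If $\mathbf j'$ arises from $\mathbf j$ by replacing one or two zeros with positive indices, then $x_{\mathbf j'}$ equals the pushforward of $x_{\mathbf j}$ that applies $\phi_{j'_i}$ in each replaced coordinate.
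- The entries of each table without zeros sum to one.

Write the system as $Ax=f$, and let $k\le(t+1)^h$ be the number of tables. There are $O_h(\nu^3)$ rows and columns. The vector $f$ and each column of $A$ have at most $k$ nonzero entries, all equal to $\pm1$. A clique gives a solution with a single one in each table, at the tuple of its vertices hashed according to $\mathbf j$.

**Lemma 4 (Signed soundness).** *Suppose the conclusion of Lemma 3 holds and the graph has no $h$-clique. Then every $\ell$-sparse real vector $x$ satisfies $\|Ax-f\|_1\ge1/4$.*

*Proof.* Put $e=\|Ax-f\|_1$ and draw $\mathbf j$ uniformly from $[t]^h$. For $I\subseteq[h]$ with $|I|\le2$, let $x^I$ be the table obtained by zeroing the indices of $\mathbf j$ in $I$. Let $\tau_I$ be its collision mass under the map to $[q]^h$ specified by $\mathbf j$. Put $\mu=\mathbb E\|x^\varnothing\|_1$.

*Collisions are small.* Fix the indices outside $I$, which fixes $x^I$. For $i\in I$, apply Lemma 3 to every line of this table in direction $i$. On average over $j_i$, deleting an $\varepsilon$ fraction of the mass makes hashing that coordinate injective. If $I=\{i,i'\}$, the hashed survivors form an $\ell$-sparse table that does not depend on $j_{i'}$, so we can repeat in direction $i'$. The final survivors lie in distinct fibers. Hence $\mathbb E\tau_I\le2\varepsilon\,\mathbb E\|x^I\|_1$.

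By (3), $\|x^I\|_1\le\|x^\varnothing\|_1+e+2\tau_I$. Combining these bounds gives

$$\mathbb E\tau_I\le4\varepsilon(\mu+e).\tag{4}$$

*All mass is charged to collisions or violations.* Fix $\mathbf j$ and $y\in[q]^h$. Let $\tau_I(y)$ be the part of $\tau_I$ in the fiber of $y$. For each $i$, let $v_i$ be the vertex indexing a largest-magnitude entry of $x^{\{i\}}$ in this fiber, or any vertex if the fiber is empty. There is a pair $I=\{i,i'\}$ for which $v_iv_{i'}$ is not an edge.

Let $a$ be the largest magnitude of $x^I$ in the fiber, or zero if it is empty. If $a>0$, it occurs at an edge $(u,u')$, and without loss of generality $u\ne v_i$. The pushforward of $x^I$ has magnitude at least $a-\tau_I(y)$ at the corresponding entry of $x^{\{i\}}$. That entry itself has magnitude at most $\tau_{\{i\}}(y)$. Also, the full pushforward at $y$ has magnitude at most $a+\tau_I(y)$. Therefore

$$|x^\varnothing(y)|\le2\tau_I(y)+\tau_{\{i\}}(y)+\tau_{\{i'\}}(y)+e_I(y).$$

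Here $e_I(y)$ is the total violation, within this fiber, of the equations comparing $x^I$ with $x^{\{i\}}$, $x^{\{i'\}}$, and $x^\varnothing$. The inequality also holds when $a=0$.

Distinct pairs $(I,y)$ use disjoint equations. Summing over all of them and using (4),

$$\mu\le\binom h2\,16\varepsilon(\mu+e)+e\le\tfrac12(\mu+e)+e.$$

Thus $\mu\le3e$. The normalization equations give $\mu\ge1-e$, so $e\ge1/4$. ∎

### B.3 Proof of Theorem 1

**Dimension reduction.** Let $R\ge\nu$ be the number of rows of $A$. For $\ell$-sparse $x$, the residual $Ax-f$ is $2k\ell$-sparse. Apply Lemma 3 on $[R]$ with sparsity $2k\ell$, range size $512k\ell$, error $1/4$, and $t'=\lceil2\log_2R\rceil$ maps. Its condition holds because $2^{t'}256^{-t'/4}=2^{-t'}$.

Let $\Phi$ stack these pushforward matrices, divided by $t'$. It has $d=512k\ell t'$ rows and is an $\ell_1$ contraction. If there is no clique, then (3) and Lemma 4 give, with probability at least $1-4/\nu$,

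$$\|\Phi(Ax-f)\|_1\ge1/8\quad\text{for every $\ell$-sparse }x.\tag{5}$$

Since $d\ge\nu^{1/(2h)}$, we have $t'=O_h(\log d)$ and $\ell=\Omega_h(d/\log d)$.

**Embedding.** Create a point-mass site at each column of $\Phi A/k$ and at each column of $I_d/(kd)$. The latter sites make the effective dimension exactly $d$. Put the target point mass at $w=\Phi f/k$. All these vectors have norm at most one, so $r=1/4$ gives margin $\eta=3/4$. Take $c_s=1$, $B=kd\ell$, and $\kappa_s=1/B$. Then $\pi_s=B^{-1/2}$.

**Completeness.** Given a clique, assign $B/k$ participants to each of the $k$ sites in its solution. With unit coefficients and no bias, the criterion is at most $\Gamma=k^3/B$.

**Soundness.** Take any representation, with coefficients $z=(x,x')$ on the two kinds of sites. Let $\hat x$ retain the $\ell$ largest entries of $x$. Each discarded entry has magnitude at most $\ell^{-3/2}\|x\|_{2/3}$, so $\|x-\hat x\|_1\le\ell^{-1/2}\|x\|_{2/3}$. We have

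$$\Phi(f-A\hat x)=\Phi A(x-\hat x)+x'/d+kb.$$

Use (5), together with $\|x\|_{2/3}+\|x'\|_1\le\|z\|_{2/3}$ and $d\le B/\ell$, to obtain

$$\frac18\le\frac{k\|z\|_{2/3}}{\sqrt\ell}+k\sqrt d\,\|b\|\le4k\sqrt{B/\ell}\;\operatorname{cost}(z,b).$$

Lemma 1(a) now gives $\Psi^{\rm cont}\ge\ell/((96k)^2B)=\Gamma\ell/(96^2k^5)$, as required. ∎

### B.4 Proof of Corollary 1

On these instances $C_-C_+\le9\pi^2$, so a risk guarantee implies a criterion guarantee of the same order. Fix $h$. For large $\nu$, a ratio $o(d/\log d)$ is smaller than $c_hd/\log d$. Running the algorithm a constant number of times and evaluating $\psi$ on its outputs then decides $h$-Clique with bounded error. The time is $O_h(\nu^c)$ with $c$ independent of $h$.

For the second claim, take $T$ to be a sufficiently large multiple of $c_h^{-1}\log d$. For large $\nu$, we have $T\le d^{1/3}$ and $2^{o(T)}\le d$, so the same argument applies. ∎

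## C Proofs for the design construction

### C.1 The restriction procedure

Throughout Appendices C.1–C.4, $T\ge T_0$ is sufficiently large. Put

$$\xi=T^{-4},\qquad\Lambda=\lceil\log_2(6T^2)\rceil,\qquad\omega^2=\frac1{4(\Lambda+1)}.$$

The set $\mathcal S=\operatorname{conv}\{aa^\top:a\in\mathcal A\}$ consists of the matrices $\sum_sG_sZ_sG_s^\top$ with $Z_s\succeq0$ and $\sum_s\operatorname{Tr}Z_s/R_s^2\le1$. Let $\Sigma_0$ maximize the determinant on $\mathcal S$. Initialize $\mathcal P=\mathcal S+\xi\Sigma_0$.

**Algorithm 1 (One round).**

1. Let $\widehat\Sigma$ maximize the determinant on $\mathcal P$. Put $M=(d\widehat\Sigma)^{-1}$ and $\mathcal C=\mathcal C_M$. For this round, use coordinates in which $M=I$.
2. Draw $\lambda$ uniformly from $\{2^i/(3T):0\le i<\Lambda\}$. Let $\Pi$ be the Euclidean projection onto the scaled polar body $\lambda\mathcal C^\circ$. Put $\bar\Pi(y)=\mathbb E\,\Pi(y+\omega g)$, with Jacobian $D(y)$.
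3. Draw $x\sim\mathcal N(0,(1-2\omega^2)I)$ and $y\sim\mathcal N(x,\omega^2I)$. Put $D_0=\mathbb E[D(y)\mid\lambda,x]$ and $m=\|D_0\|_F^2$.
4. By a fair coin, choose $Q=-D_0^2$ or $Q=\frac12(D(y)D_0+D_0D(y))$. Intersect $\mathcal P$ with $\{\Sigma:\operatorname{Tr}(Q(d\Sigma-I))\le-m/3\}$.

The procedure outputs the matrix $M$ from a uniformly chosen round among the first $\lceil T^3\rceil$. If $\mathcal P$ becomes empty before that round, it outputs any positive definite matrix. We analyze exact $D(y)$ and $D_0$ first and account for their estimation in Appendix C.4.

The hidden atoms define

$$\Sigma^*=\frac1k\sum_la_la_l^\top+\xi\Sigma_0,$$

which initially belongs to $\mathcal P$.

**Norm bounds.** In the coordinates of a round, first-order optimality gives $\operatorname{Tr}\Sigma\le1$ on $\mathcal P$. Every atom satisfies

$$\|a\|_{\mathcal C}\le\min\{\sqrt T,\max(1,\|a\|)\}.$$

Thus, whenever $\Sigma^*\in\mathcal P$,

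$$\frac1k\sum_l\|a_l\|^2\le1,\qquad\sum_l\|a_l\|_{\mathcal C}\le2k.\tag{6}$$

Moreover, $I/d=\int aa^\top d\mu$ for a measure $\mu$ on atoms with mass at most two. Every $v\in\mathcal C^\circ$ therefore satisfies

$$\|v\|^2=d\int\langle v,a\rangle^2d\mu\le d\int(1+\|a\|^2)\,d\mu\le3d.\tag{7}$$

**Progress.** Projection onto a convex set is the 1-Lipschitz gradient of a convex function. Hence $\nabla\Pi$ (almost everywhere), $D(y)$, and $D_0$ are symmetric with eigenvalues in $[0,1]$. Both choices of $Q$ have $\|Q\|_{\rm op}\le1$ and $\|Q\|_F^2\le m$.

Let $\Sigma$ survive the cut and put $X=d\Sigma$. Apply $\log u\le u-1$ to the eigenvalues of $(I+Q/6)X$, and $\log(1+u)\ge u-u^2$ to those of $Q/6$. This gives

$$\log\det X\le\operatorname{Tr}X-d+\tfrac16\operatorname{Tr}(Q(X-I))+\frac m{36}\le-\frac m{36}.$$

The largest log-determinant therefore drops by at least $m/36$. All candidates dominate $\xi\Sigma_0$ and lie in $(1+\xi)\mathcal S$. As long as $\mathcal P$ remains nonempty, it follows that

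$$\sum_{\rm rounds}m\le36d\log(1+T^4).\tag{8}$$

### C.2 Finding a large cut

Call a round *large* if

$$m\ge\frac{\lambda d}{16\Lambda T}.\tag{9}$$

A large round has $m\ge d/(48\Lambda T^2)$.

**Lemma 5.** *If $\mathbb E\|g\|_{\mathcal C}>d/T$, the round is large with probability at least $1/(48\Lambda^2T^2)$.*

*Proof.* Define

$$F(\lambda)=\mathbb E\max_{v\in\mathcal C^\circ}\Big\{\langle v,g\rangle-\frac\lambda2\|v\|^2\Big\}.$$

The maximizer is $\Pi(g)/\lambda$. By (7), $F(1/(3T))>d/(2T)$. Also $F(\lambda)\le d/(2\lambda)$, so $F(2^\Lambda/(3T))\le d/(4T)$. Since $(1-\frac1{2\Lambda})^\Lambda\ge\frac12$, there is a first grid value $\lambda$ with $F(2\lambda)\le(1-\frac1{2\Lambda})F(\lambda)$, and it satisfies $F(\lambda)\ge d/(4T)$. Fix this value, which is drawn with probability $1/\Lambda$.

Put $W=\mathbb E\|\Pi(g)\|^2$. Using the same maximizer at $2\lambda$ gives $F(2\lambda)\ge F(\lambda)-W/(2\lambda)$. Hence

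$$W\ge\frac{\lambda F(\lambda)}\Lambda\ge\frac{\lambda d}{4\Lambda T}.$$

Gaussian integration by parts gives

$$\mathbb E\|\nabla\Pi(g)\|_F^2\le\mathbb E\operatorname{Tr}\nabla\Pi(g)=\mathbb E\langle\Pi(g),g\rangle=\lambda F(\lambda)+\frac W2\le(\Lambda+1)W.$$

Since $\Pi$ is odd, $W$ is the total variance of $\Pi(g)$. Write $g=x+\sqrt2\,\omega g'$ and decompose this variance conditionally on $x$. The conditional mean has Jacobian $D_0$. Applying the Gaussian Poincaré inequality to both parts gives

$$W\le\mathbb Em+2\omega^2(\Lambda+1)W=\mathbb Em+W/2.$$

As $m\le d$, the event $m\ge W/4$ has probability at least $W/(4d)\ge1/(48\Lambda T^2)$. This event implies (9). ∎

### C.3 Retaining the hidden atoms

**Lemma 6.** *Suppose $\Sigma^*\in\mathcal P$, and condition on a pair $(\lambda,x)$ satisfying (9). With probability at least $\exp(-O(kT^2\Lambda^4m/d))$,*

$$\operatorname{Tr}(Q(d\Sigma^*-I))\le-m/2.$$

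*Proof.* By (9), $kT^2\Lambda^4m/d\ge\Lambda^3/48$. The stated bound therefore absorbs factors polynomial in $T$, including the coin toss.

If $d\operatorname{Tr}(D_0^2\Sigma^*)\ge3m/2$, the first choice of $Q$ works. Otherwise, the vectors $u_l=D_0a_l$ satisfy $\sum_l\|u_l\|^2\le3km/(2d)$. For the second choice of $Q$, we need $Z(y)\ge m/2$, where

$$Z(y)=\operatorname{Tr}(D(y)D_0)-\frac dk\sum_la_l^\top D(y)u_l-d\xi\operatorname{Tr}(D(y)D_0\Sigma_0).$$

We first establish this event for a shifted Gaussian. Let $\Delta=\sum_l\zeta_lu_l$, where the $\zeta_l$ are independent of $y$ and of each other, and uniform on $[-\beta,\beta]$ with $\beta=20\lambda d/m$. By (9),

$$V:=\beta^2\sum_l\|u_l\|^2\le\frac{600k\lambda^2d}m=O(kT^2\Lambda^2m/d).$$

We bound the three terms of $\mathbb EZ(y+\Delta)$.

*First term.* With $D_0$ held fixed, the function

$$x'\mapsto\mathbb E\operatorname{Tr}(D(x'+\omega g)D_0)=\omega^{-1}\mathbb E\langle\bar\Pi(x'+\omega g),D_0g\rangle$$

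is $\sqrt m/\omega$-Lipschitz and equals $m$ at $x$. The first term thus has expectation at least $m-\sqrt{Vm}/\omega\ge0.9m$. The last inequality uses $kT^2/d\le d^{-1/3}\le1/T$.

*Second term.* The quantity $a_l^\top D(y+\Delta)u_l$ is the derivative in $\zeta_l$ of $\langle a_l,\bar\Pi(y+\Delta)\rangle$. This function has absolute value at most $\lambda\|a_l\|_{\mathcal C}$. Integrating over $\zeta_l$ bounds the expected derivative by $\lambda\|a_l\|_{\mathcal C}/\beta$. By (6), the second term subtracts at most $2d\lambda/\beta=0.1m$ in expectation.

*Third term.* For any atom $a$ and any point $y'$,

$$\|D(y')a\|=\omega^{-1}\big\|\mathbb E[\langle a,\Pi(y'+\omega g)\rangle g]\big\|\le\lambda\sqrt T/\omega.$$

The same bound holds for $\|D_0a\|$. Since $\Sigma_0\in\mathcal S$, the third term has absolute value at most $d\xi\lambda^2T/\omega^2$. By (9) and $\lambda\le2T$, this is $O(\Lambda^2m/T)\le0.1m$.

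Thus $\mathbb EZ(y+\Delta)\ge0.7m$. Also $Z\le2d$, because $\operatorname{Tr}\Sigma^*\le1$. Therefore $Z(y+\Delta)\ge m/2$ with probability at least $p=m/(10d)$.

*Removing the shift.* Hoeffding's inequality in Hilbert space (Pinelis, 1994) applies to independent centered vectors whose squared norm bounds sum to $V$. It gives $\Pr(\|\Delta\|>u)\le2e^{-u^2/(2V)}$. Hence some fixed $\Delta$ with $\|\Delta\|^2\le2V\log(4/p)$ satisfies $\Pr_y(Z(y+\Delta)\ge m/2)\ge p/2$.

The likelihood ratio for this shift has second moment $e^{\|\Delta\|^2/\omega^2}$. By Cauchy–Schwarz,

$$\Pr(Z(y)\ge m/2)\ge\frac{p^2}4\exp\Big(-\frac{2V\log(4/p)}{\omega^2}\Big).$$

Both $\log(4/p)$ and $\omega^{-2}$ are $O(\Lambda)$, which proves the claim. ∎

### C.4 Proof of Proposition 1

Call a round *good* if it is large and retains $\Sigma^*$. Let $\gamma$ be a sufficiently large constant times $kT^2\Lambda^4/d$. At every state with $\Sigma^*\in\mathcal P$ and $\mathbb E\|g\|_{\mathcal C}>d/T$, Lemmas 5 and 6 give

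$$\mathbb E[\mathbf 1_{\rm good}\,e^{\gamma m}]\ge1.$$

For the analysis, stop with success on reaching a state with $\mathbb E\|g\|_{\mathcal C}\le d/T$, and stop with failure after any round that is not good. By (8) and (9), this takes $O(T^2\Lambda^2)<T^3$ rounds.

The product of the factors $\mathbf 1_{\rm good}e^{\gamma m}$ is a submartingale starting at one. It vanishes on failure. On success, (8) bounds it by $\exp(36\gamma d\log(1+T^4))$. Success therefore has probability at least $\exp(-O(kT^2\log^5T))$. Selecting the successful round costs a further factor $\lceil T^3\rceil$. At that round, (6) gives the first inequality in (2), and the stopping condition gives the second.

**Implementation.** The body $\mathcal C$ is the convex hull of finitely many second-order-cone-representable sets, so $\Pi$ is evaluated by a conic program. We have $D(y)=\omega^{-1}\mathbb E[\Pi(y+\omega g)g^\top]$, and $D_0$ has the same form with $(x,\sqrt2\,\omega)$ in place of $(y,\omega)$. By (7), polynomially many samples estimate both matrices to Frobenius error $d^{-3}$ with probability at least $1/2$.

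Project the estimates onto $\{D:0\preceq D\preceq I\}$ and use them to form $Q$ and $m$. The progress bound then holds exactly. The values of $m$ and $\operatorname{Tr}(Q(d\Sigma^*-I))$ change by $O(d^{-2})$. A large round has $m\ge1$, so the gap between $m/2$ in Lemma 6 and $m/3$ in the cut absorbs this error. Requiring accurate estimates in a good round costs a factor of two, which is absorbed into $\gamma$. ∎

### C.5 Proof of Lemma 2

Use coordinates with $M=I$, and put $\mathcal C=\mathcal C_M$, $K=\operatorname{conv}\mathcal A$, and $q=\lceil256d/T\rceil$.

Let $A$ be any matrix with $q$ columns from $\mathcal A_M$. Let $P$ project onto its right singular vectors with singular value above $16$. Since $\|A\|_F^2\le q$, the rank of $P$ is at most $q/256$. The columns of $A$ lie in $\mathcal C$, so

$$\mathbb E\|APg\|_{\mathcal C}\le\mathbb E\|Pg\|_1\le q/16.$$

The Gaussian vector $A(I-P)g$ has covariance at most $256I$. By Jensen's inequality and (2), its expected $\mathcal C$-norm is at most $16d/T\le q/16$. Hence $\mathbb E\|Ag\|_{\mathcal C}\le q/8$.

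Given $x'\in\operatorname{conv}\mathcal A_M$, let $\bar a$ be the average of $q$ independent draws from a distribution on $\mathcal A_M$ with mean $x'$. Symmetrization and comparison of random signs with Gaussians give

$$\mathbb E\|x'-\bar a\|_{\mathcal C}\le\frac2q\sqrt{\frac\pi2}\cdot\frac q8<\frac13.$$

At most three trials in expectation therefore give $\|x'-\bar a\|_{\mathcal C}\le1/2$.

Start with $x_0=x$. Use a conic program to write $x_j=y_j+x_j'$ with $y_j\in T^{-1/2}K$ and $x_j'\in\operatorname{conv}\mathcal A_M$. Find $\bar a_j$ as above and put $x_{j+1}=2(x_j'-\bar a_j)\in\mathcal C$. After $J=\lceil\log_2\sqrt T\rceil$ steps, since $\mathcal C\subseteq K$,

$$x=\sum_{j<J}2^{-j}\bar a_j+y,\qquad y\in3T^{-1/2}K.$$

Express $y$ using $d+1$ atoms by Carathéodory's theorem. All coefficients together sum to at most five. Their $2/3$ powers sum to at most

$$q^{1/3}\sum_{j\ge0}2^{-2j/3}+(d+1)^{1/3}(9/T)^{1/3}=O((d/T)^{1/3}).\qquad∎$$

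### C.6 Proof of Theorem 2

**Normalization.** By Carathéodory's theorem, any sum $\sum_sG_sz_s$ can be compressed to $d+1$ blocks while preserving one positively weighted sum of block norms. Minimize $\sum_s(\pi_s+\sigma_s)\|z_s\|+r\|b\|$ over representations and compress. By Hölder's inequality, this approximates the minimum cost within $\sqrt{d+1}$. With Lemma 1, this proves the theorem for bounded $T$.

For large $T$, try $O(\log d)$ rescalings of $w$. We may then assume that an optimal representation $(z^*,b^*)$ has cost in $[1/2,1]$. It suffices to find a representation of cost $O(\sqrt{d/T})$.

**Grouping the sites.** Put $p_s=(\pi_s\|z_s^*\|)^{2/3}$, so that $\sum_sp_s\le1$. For $k=2,4,\dots,2^{\lceil\log_2T\rceil}$, let class $k$ contain the sites with $1/k<p_s\le2/k$. It has fewer than $k$ sites. For each of them, $kG_sz_s^*$ belongs to

$$\mathcal A^{(k)}=\bigcup_s\big\{G_sz:\ \pi_s\|z\|\le3/\sqrt k,\ \ \sigma_s\|z\|\le k\big\}.$$

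After padding with zeros, the contribution of class $k$ is an average of $k$ atoms of $\mathcal A^{(k)}$.

The remaining sites have $p_s\le1/T$, so their values $\pi_s\|z_s^*\|=p_s^{3/2}$ sum to at most $T^{-1/2}$. Their contribution, together with $b^*$, lies in

$$\mathcal T=\Big\{\sum_sG_sz_s+b:\ \sum_s(\sqrt T\pi_s+\sigma_s)\|z_s\|+r\|b\|\le2\Big\}.$$

The sets $\mathcal A^{(k)}$ and $\mathcal T$ do not depend on the unknown optimum.

**Restriction.** Apply Proposition 1 independently to each $\mathcal A^{(k)}$ with parameter $T_k=Tk^{-3/4}$. Its conditions hold because $T_k\ge T^{1/4}/2\ge T_0$ and $kT_k^2=T^2/\sqrt k\le d^{2/3}$. The sum of the values $kT_k^2$ is $O(T^2)$. Hence all applications succeed with probability $\exp(-O(T^2\log^5T))$.

Let $\mathcal C^{(k)}$ be the resulting bodies. On success, the first inequality in (2) places the contribution of class $k$ in $2\mathcal C^{(k)}$, as in (6). One conic program then finds

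$$w=x_0+2\sum_kx_k,\qquad x_0\in\mathcal T,\quad x_k\in\mathcal C^{(k)}.$$

**Recovery.** Compress $x_0$ to $d+1$ blocks and apply Lemma 2 to each $x_k$. Merge blocks at the same site, which cannot increase either sum below. The resulting representation satisfies

$$\sum_s(\pi_s\|z_s\|)^{2/3}=O\Big((d/T)^{1/3}+\sum_k\Big(\frac d{kT_k}\Big)^{1/3}\Big)=O((d/T)^{1/3}),$$

because $kT_k=Tk^{1/4}$. It also satisfies

$$\sum_s\sigma_s\|z_s\|+r\|b\|\le2+10\sum_kk=O(T)=O(\sqrt{d/T}).$$

Its cost is therefore $O(\sqrt{d/T})$. With probability at least $1/4$, Lemma 1 converts it into a feasible integer design with $\psi(N)\le O(d/T)\Psi^{\rm cont}$.

Abort any attempt whose conic program is infeasible or whose rounding exceeds twice the expected-time bound of Lemma 2. This loses only a constant factor in the success probability. Repeat $\exp(O(T^2\log^5T))$ times and return the feasible allocation with the smallest criterion.

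Finally, for large $d$, the choice $T=\sqrt{\log d}/(\log\log d)^{5/2}$ has $T^2\log^5(2T)=O(\log d)$, which gives polynomial time. ∎
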